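\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{A Sharp Dimension Limit for Mixture Model Selection with Sparse Means and Dense Loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LASSO-penalized BIC uses sparsity of the component means to choose the number of components in a high-dimensional mixture of factor analyzers. We determine how far any criterion can take this idea. Consider $n$ observations in dimension $p$ from a mixture with at most $G$ components, mixing proportions above a small constant, $s$-sparse mean differences, and a common covariance matrix with at most $q$ unrestricted factors, where $G,q\ge2$ are fixed. For isotropic noise and $s\log(ep/s)\le cn$, the squared Mahalanobis separation that is necessary and sufficient for choosing the number of components has order
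$$\big(1+\sqrt{p/n}\big)\,n^{-1/(2G)}+\sqrt{s\log(ep/s)/n}.$$
For diagonal noise, the same rate holds up to a factor $(\log ep)^{1/(2G)}$. The limit on the dimension is therefore $p\approx n^{1+1/G}$, whereas $p$ may be almost exponential in $n$ when $s$ is fixed and there are no factors. Polynomially beyond this limit, $G$ clusters that differ in one variable, and whose separation tends to infinity, can be indistinguishable from one Gaussian component. The procedure that attains the rate is not computationally efficient.
\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_n\in\R^p$ be a sample from
\begin{equation}\label{eq:model}
\sum_{g=1}^k\pi_g\,\N(\mu_g,\Sigma),\qquad \Sigma=\Lambda\Lambda'+\Psi,
\end{equation}
where $\Lambda$ is a $p\times q$ matrix of loadings and $\Psi$ is diagonal and positive definite. This is a mixture of factor analyzers (Ghahramani and Hinton, 1997). In the family of parsimonious Gaussian mixture models (PGMMs) of McNicholas and Murphy (2008), it is called CCU, or CCC when $\Psi$ is isotropic. The task is to choose $k$ from $\{1,\ldots,G\}$.

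The BIC tends to choose too few components when $p$ is large. Pan and Shen (2007) addressed this, for diagonal $\Sigma$, by placing a LASSO penalty on the means. Bhattacharya and McNicholas (2012) carried the idea over to the PGMM family with their LASSO-penalized BIC (LPBIC), which shrinks the means and leaves the loadings unpenalized. Their consistency theorem allows $p=O(n^\alpha)$ with no upper bound on $\alpha$. It is a local statement, about estimates that already lie in a shrinking neighbourhood of the truth. We ask for which $\alpha$ a guarantee is possible without such a starting point.

With a known covariance matrix, sparse means are very helpful. Azizyan et al.\ (2013) obtained clustering bounds that are logarithmic in $p$, and Pham et al.\ (2026) obtained estimation bounds of this kind for the LASSO-penalized likelihood. The work closest to ours is that of Verzelen and Arias-Castro (2017), who test one component against two with a sparse mean difference. They treat known, diagonal and unrestricted covariance matrices, and show that rates in Mahalanobis distance degenerate in the last case. For more than two components, Liu and Zhang (2026) and Gassiat and Naulet (2026) study order selection with a known covariance matrix and no sparsity. The latter show that, for fixed $G$ and small separation $\Delta$, the required sample size has order $\Delta^{-(4G-4)}+p\Delta^{-4}$. Wu and Yang (2020) found the estimation rate for univariate mixtures with an unknown common variance, and Bui (2026) treats an unknown common covariance matrix. Tang et al.\ (2024) analyze clustering after adjustment for factors, under conditions on the strength and orientation of the loadings.

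To our knowledge, none of this work gives the limits of order selection with sparse means and a few unrestricted factors, which is the setting of the LPBIC. A fixed number of factors might be expected to change only constants. We show instead that it reduces the feasible dimension from almost exponential to $n^{1+1/G}$. The reason is that a factor can be strong on the variable that carries the clusters while being spread too thinly over the other variables to be estimated and removed.

Section~2 defines the problem and a selection procedure. Section~3 states the lower and upper bounds, Section~4 works through an example, and Section~5 discusses what remains open. The proofs are in the appendices.

\section{Method}

Fix $G\ge2$, $q\ge2$ and an error level $\varepsilon\in(0,1/2)$. The $G$-point Gauss--Hermite distribution is the distribution on $G$ points that shares its first $2G-1$ moments with $\N(0,1)$. Let $\omega_G$ be its smallest weight, so that $\omega_2=1/2$ and $\omega_3=1/6$, and fix $\pi_0\in(0,\omega_G]$. Positive constants $c,C,n_0$, with or without subscripts, depend only on $(G,q,\pi_0,\varepsilon)$, and $c,C$ may change between occurrences. For $1\le s\le p$, put
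$$\eta=\sqrt{s\log(ep/s)/n},\qquad r=G+q.$$
A vector is $s$-sparse if it has at most $s$ non-zero entries.

The procedure finds a subspace of bounded dimension that retains the clusters and then counts components along its directions. Split the sample into three equal parts. Since only constants are affected, we describe and analyze the procedure as though each part had size $n$. If $p\le2r$, put $\W=\{\R^p\}$ and go directly to Step~4.

\paragraph{Step 1.} Let $S$ be the uncentred second-moment matrix of the first part, and let $\tau=C_1\eta$. Find a $p\times r$ matrix $\hat F$ and a positive definite diagonal matrix $\hat\Psi$, isotropic in the CCC model, such that
\begin{equation}\label{eq:fit}
|v'(S-\hat F\hat F'-\hat\Psi)v|\le\tau\,v'\hat\Psi v\quad\text{for all $4rs$-sparse $v$.}
\end{equation}
If there is no solution, return $\hat k=1$. Otherwise, rescale the variables so that $\hat\Psi=I$. This changes neither sparsity nor Mahalanobis distances.

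\paragraph{Step 2.} Let $T$ range over all sets of at most $2r$ variables; in the CCC model, take only $T=\emptyset$. From the rows of $\hat F$ outside $T$, remove $2s$ layers in succession. Each layer is a subset of the remaining rows that is a basis of their span and has maximal volume among such bases. (These are the barycentric spanners of Awerbuch and Kleinberg, 2008.) Let $U$ be the set of removed variables, so that $|U|\le2rs$, and let $V$ be the complement of $T\cup U$.

\paragraph{Step 3.} Let $W_T$ be the direct sum of $\R^T$, the column space of $\hat F_U$, and the span of the $r$ leading right singular vectors of the second part of the data restricted to $V$. Let $\W$ be the family of these subspaces. Each has dimension at most $D=4r$.

\paragraph{Step 4.} Put $\zeta=C_2\{(D+\log|\W|)/n\}^{1/2}$. Return the smallest $j\le G$ with the following property, or $G$ if there is none. For every non-zero $w$ in every $W\in\W$, the empirical distribution function of $w'x$ on the third part is within $\zeta$, in supremum norm, of a mixture of at most $j$ normal distributions with a common variance. Call the result $\hat k$.

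\section{Asymptotic Properties}

\subsection{Properties}

Consider the mixtures \eqref{eq:model} with $1\le k\le G$ that satisfy the following assumptions.
\begin{enumerate}[I]
\item $\pi_g\ge\pi_0$ for all $g$.
\item $\mu_g-\mu_h$ is $s$-sparse for all $g,h$.
\item $(\mu_g-\mu_h)'\Sigma^{-1}(\mu_g-\mu_h)\ge\Delta^2$ for all $g\ne h$.
\end{enumerate}
The loadings are unrestricted, so $\Lambda$ may have rank less than $q$. Let $R_{\rm diag}(\Delta)$ be the infimum, over all selection rules $\hat k$, of the supremum of $\mathrm P(\hat k\ne k)$ over this class. Define $R_{\rm iso}(\Delta)\le R_{\rm diag}(\Delta)$ in the same way for the subclass with isotropic $\Psi$. Put
$$\rho=\Big(1+\sqrt{\frac pn}\Big)n^{-1/(2G)}+\eta,\qquad
\rho^+=\Big(1+\sqrt{\frac pn}\Big)\Big(\frac{\log ep}{n}\Big)^{1/(2G)}+\eta.$$

\begin{theorem}
There are constants $c,C,n_0$ such that the following hold for $n\ge n_0$ and $1\le s\le p$.

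\medskip\noindent\textbf{Part a.} If $\Delta^2\le c\rho$, then $R_{\rm iso}(\Delta)\ge1/2-\varepsilon$. If $\Delta^2\le c\{\rho+(n^{-1}\log ep)^{1/(2G)}\}$, then $R_{\rm diag}(\Delta)\ge1/2-\varepsilon$.

\medskip\noindent\textbf{Part b.} Suppose that $\eta\le c$. If $\Delta^2\ge C\rho$, then $R_{\rm iso}(\Delta)\le\varepsilon$. If $\Delta^2\ge C\rho^+$, then $R_{\rm diag}(\Delta)\le\varepsilon$. Both bounds are attained by the procedure of Section~2.
\end{theorem}

For isotropic noise, the two parts match up to constants. For diagonal noise, they match when $p=O(n)$ and otherwise differ by a factor of order at most $(\log ep)^{1/(2G)}$. The term $\eta$ is the known-covariance rate of Verzelen and Arias-Castro (2017), and $n^{-1/(2G)}$ is the square of the univariate rate of Wu and Yang (2020). The new term is $\sqrt{p/n}\,n^{-1/(2G)}$, which is present even when $s=1$.

The proof of Part a compares $k=1$ with $k>1$. It shows that a rule which selects one component with probability at least $1-\varepsilon$ whenever $k=1$ also selects one component, with probability at least $1-3\varepsilon$, for some mixture in the class with $k>1$. Because CCC is nested in every PGMM, the isotropic lower bound applies to the whole family.

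\begin{corollary}
As $n\to\infty$, $R_{\rm iso}(\Delta)\to0$ for every fixed $\Delta>0$ if and only if
$$p=o(n^{1+1/G})\quad\text{and}\quad s\log(ep/s)=o(n).$$
Now let $p\asymp n^\alpha$. If $\alpha<1+1/G$ and $s\log(ep/s)=o(n)$, both risks tend to $0$ for every fixed $\Delta>0$. If $\alpha>1+1/G$, both have lower limit at least $1/2$, even when $s=1$ and $\Delta^2=n^\beta$ with $\beta<(\alpha-1-1/G)/2$.
\end{corollary}

Indeed, the two displayed conditions say that $\rho\to0$, and the other claims follow by evaluating $\rho$ and $\rho^+$. Thus no modification of the LPBIC, and no choice of its tuning parameter, can be uniformly consistent for $\alpha>1+1/G$. Without sparsity, that is, for $s=p$, the corollary gives the condition $p=o(n)$. Sparse means therefore extend the feasible dimension by a factor of at most $n^{1/G}$.

\subsection{Role of the loadings}

The limit is caused by dense loadings. Suppose that $\Lambda$ has at most $s$ non-zero rows, as it does when there are no factors. The vectors $\Sigma^{-1}(\mu_g-\mu_h)$ are then supported on a common set of at most $Gs$ variables. Apply Step~4 alone, with $\W$ the family of coordinate subspaces of dimension $D=\min(p,Gs)$. One of these retains the full separation, and $\zeta\le C\eta$. By Proposition~\ref{pr:test} in Appendix~B, the minimax risk tends to $0$ for every fixed $\Delta$ as soon as $s\log(ep/s)=o(n)$. For fixed $s$, this requires only $\log p=o(n)$.

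\section{Illustration}

The mixtures behind the first term of $\rho$ have the form
\begin{equation}\label{eq:example}
x_{i1}=\sqrt A\,(\sqrt\kappa\,\xi_i+u_i)+e_{i1},\qquad x_{ij}=\lambda_ju_i+e_{ij}\quad(2\le j\le p),
\end{equation}
where the $u_i$ and $e_{ij}$ are independent standard normal variables. If $\xi_i$ has the Gauss--Hermite distribution, there are $G$ components and one factor. If $\xi_i$ is standard normal, there is one component and there are two factors.

Take $G=2$, so that $\xi_i=\pm1$, and $p=n^2$. The construction in Appendix~A has $A\asymp n^{1/2}$, $\kappa\asymp n^{-1/4}$ and loadings $\lambda_j$ of typical size $n^{-3/4}$. The two means differ only in the first variable, and $\Delta\asymp n^{1/8}$. Someone who knew the parameters could estimate $u_i$ from the other variables, subtract it, and classify all $n$ observations correctly with probability tending to one. With the $\lambda_j$ unknown, every test for the presence of the two clusters has error probabilities that sum to at least $1-2\varepsilon$.

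The two candidates here are $(k,q)=(1,2)$ and $(2,1)$. These are the pairs that the BIC and the LPBIC, respectively, select for the leukaemia data in Bhattacharya and McNicholas (2012), where $p=2030$ and $n^{3/2}\approx611$. Our bound is a worst-case one with unspecified constants, so it does not decide that example. It shows that a disagreement of this kind can be impossible to resolve.

\section{Discussion}

For fixed $G,q\ge2$ and a common covariance matrix, we have found the order of the separation needed to choose the number of components when the means are sparse ($\eta\le c$) and the loadings are unrestricted. The rate is exact for isotropic noise, and the dimension exponent $1+1/G$ is exact for both isotropic and diagonal noise. A uniform guarantee beyond this exponent needs a further assumption. Section~3.2 shows that row-sparse loadings suffice, which supports the suggestion of Bhattacharya and McNicholas (2012) to penalize covariance parameters as well.

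Several questions remain. We have not removed the logarithmic gap for diagonal noise, and the upper bound does not cover component-specific covariance matrices. The lower bound uses $q\ge2$ and $\pi_0\le\omega_G$, and the rate may differ without these conditions. Finally, our procedure needs to know $s$ and searches over sparse directions. We do not know whether the LPBIC, or any efficiently computable rule, attains the rate.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Awerbuch, B. and R. Kleinberg (2008). Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 97--114.
\item Azizyan, M., A. Singh and L. Wasserman (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. arXiv:1306.2035.
\item Bauerschmidt, R. and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2582--2588.
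\item Bhattacharya, S. and P. D. McNicholas (2012). A LASSO-penalized BIC for mixture model selection. arXiv:1211.6451.
\item Bui, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.
\item Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I. Elsevier.
\item Devroye, L. and G. Lugosi (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.
\item Gassiat, \'E. and Z. Naulet (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.
\item Ghahramani, Z. and G. E. Hinton (1997). The EM algorithm for mixtures of factor analyzers. Technical Report CRG-TR-96-1, University of Toronto.
\item Kent, J. (1978). Some probabilistic properties of Bessel functions. \emph{Ann. Probab.} 6, 760--770.
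\item Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\item Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17, 722--740.
\item Liu, X. and H. Zhang (2026). Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657.
\item McNicholas, P. D. and T. B. Murphy (2008). Parsimonious Gaussian mixture models. \emph{Stat. Comput.} 18, 285--296.
\item Pan, W. and X. Shen (2007). Penalized model-based clustering with application to variable selection. \emph{J. Mach. Learn. Res.} 8, 1145--1164.
\item Perry, A., A. S. Wein, A. S. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. arXiv:1807.00891.
\item Pham, T., A. Rinaldo and N. Ho (2026). Latent recovery in high-dimensional Gaussian mixtures: sparsity and separation. arXiv:2612.08610.
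\item Tang, S., S. Jana and J. Fan (2024). Factor adjusted spectral clustering for mixture models. arXiv:2408.12564.
\item Verzelen, N. and E. Arias-Castro (2017). Detection and feature selection in sparse mixture models. \emph{Ann. Statist.} 45, 1920--1950.
\item Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\end{list}

\appendix
\section{Proof of the Lower Bound}

It suffices to treat each term of the rate separately. For each, we construct priors on members of the class with $k=1$ and with $k>1$ such that the resulting laws $\mathrm P_0,\mathrm P_1$ of the sample satisfy $\TV(\mathrm P_0,\mathrm P_1)\le2\varepsilon$. Every rule then has $\mathrm P_0(\hat k>1)+\mathrm P_1(\hat k=1)\ge1-2\varepsilon$, which gives Part~a. We use $\TV^2\le\chi^2$ and Pinsker's inequality.

We need a standard moment-matching bound (cf.\ Wu and Yang, 2020). Let $\xi$ have the Gauss--Hermite distribution, let $Z$ be an independent standard normal variable, and let $H_j$ be the probabilists' Hermite polynomials. Mehler's formula gives, for $0<\kappa\le1$,
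\begin{equation}\label{eq:hermite}
\chi^2\big(\sqrt\kappa\,\xi+Z\,\big\|\,\N(0,1+\kappa)\big)=\sum_{j\ge1}\Big(\frac{\kappa}{1+\kappa}\Big)^j\frac{\{\E H_j(\xi)\}^2}{j!}\le C\kappa^{2G}.
\end{equation}
Here the terms with $j<2G$ vanish, and the others are bounded by Cram\'er's inequality $H_j(x)^2\le2\,j!\,e^{x^2/2}$.

\subsection{A weak factor}

On its own, a factor of strength well below $\sqrt{p/n}$ cannot be detected (see, e.g., Perry et al., 2018). That fact does not suffice for \eqref{eq:example}, because the first variable nearly reveals the scores $u_i$ and so exposes the factor. We show that the other $p-1$ variables can be approximately simulated from one noisy copy of the scores. The proof uses the Hubbard--Stratonovich linearization, as in Bauerschmidt and Bodineau (2019), and the classical exit law of Brownian motion with drift (see Kent, 1978).

\begin{lemma}\label{le:sim}
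Let $m\ge n$, $0<\theta\le1$, $b=\sqrt\theta$ and $\sigma^2=\theta/\sqrt{nm}$. For $u\in\R^n$, let $\mathsf Y_u$ be the law of an $n\times m$ matrix with independent $\N(0,I+\sigma^2uu')$ columns, and let $\mathsf N_u=\N(bu,bI)$. There is a Markov kernel $K$, not depending on $u$, such that
$$\E\,\TV(\mathsf Y_u,K\mathsf N_u)\le C\theta^{1/4}+8/n\qquad\text{when }u\sim\N(0,I).$$
\end{lemma}

\begin{proof}
First suppose that $\|u\|^2=n$, and let $Y\sim\mathsf Y_u$. Put
$$M=\frac{\sigma^2}{1+\sigma^2n}\{YY'-\lambda_{\min}(YY')I\}\succeq0.$$
The density of $Y$ is $h(Y)\exp(u'Mu/2)$, where $h$ is free of $u$ and is invariant under $Y\mapsto OY$ for orthogonal $O$. Given $Y$, draw $z\sim\N(M^{1/2}u,I)$, and put $v=M^{1/2}z$. The joint density of $(Y,z)$ is $h(Y)\phi(z)e^{u'v}$, with $\phi$ the standard normal density. Hence the conditional law of $Y$ given $v$ is free of $u$. The map $(Y,z)\mapsto(OY,Oz)$ preserves $h(Y)\phi(z)$ and sends $v$ to $Ov$. It follows that the law of $R=\|v\|$ is free of $u$ and that, given $R$, the vector $v$ has density proportional to $e^{u'v}$ on the sphere of radius $R$.

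Next we bound $R$. Write $Y=(I+\sigma^2uu')^{1/2}E$, with $E$ standard Gaussian. As $\sigma^2n\le1$,
$$\|M\|\le2\sigma^2\|YY'-mI\|\le2\sigma^2\{2\|EE'-mI\|+\theta\sqrt{nm}\}.$$
The extreme singular values of $E$ lie within $\sqrt n+x$ of $\sqrt m$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). So $\E\|EE'-mI\|^2\le Cnm$ and $\E\|M\|^2\le C\theta^2$. Therefore $\E R^2=\E(u'M^2u+\operatorname{tr}M)\le C\theta n$.

Let $B$ be Brownian motion with drift $u$, started at $0$, and let $t_R$ be its first hitting time of the sphere of radius $R$. Up to that time, its likelihood ratio with respect to driftless motion is $\exp(u'B_{t_R}-nt_R/2)$. Without drift, the hitting point is uniform and independent of $t_R$. So $B_{t_R}$ has the conditional law of $v$ given $R$.

Define $K$ as follows. Treat the input as $B_b$, whose law is $\mathsf N_u$, and fill in the path on $[0,b]$ by a Brownian bridge. Draw $R$ independently. If $t_R\le b$, put $v=B_{t_R}$ and draw $Y$ given $v$; otherwise return $0$. None of these operations involves $u$, and
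$$\TV(\mathsf Y_u,K\mathsf N_u)\le\mathrm P(\|B_b\|^2\le bn/2)+\mathrm P(R^2>bn/2)\le8/n+C\sqrt\theta.$$
The last step uses Chebyshev's and Markov's inequalities, and the fact that $\|B_b\|^2/b$ is stochastically larger than $\chi^2_n$.

For general $u$, put $\bar u=\sqrt n\,u/\|u\|$. The columns under $\mathsf Y_u$ and $\mathsf Y_{\bar u}$ differ only in their variance along $u$. Using $x-1-\log x\le(x-1)^2/x$, we obtain
$$\mathrm{KL}(\mathsf Y_u\|\mathsf Y_{\bar u})\le\tfrac12m\sigma^4(\|u\|^2-n)^2,\qquad
\mathrm{KL}(\mathsf N_u\|\mathsf N_{\bar u})\le\tfrac{b}{2n}(\|u\|^2-n)^2.$$
The expectations of these bounds are $\theta^2$ and $b$. Pinsker's inequality and the triangle inequality complete the proof.
\end{proof}

\subsection{The term $(1+\sqrt{p/n})\,n^{-1/(2G)}$}

Use \eqref{eq:example}, with $\xi_i$ standard normal under $\mathrm P_0$ and Gauss--Hermite under $\mathrm P_1$. If $p>n$, put $m=p-1$ and $L=\theta\sqrt{m/n}$, and draw $\lambda\sim\N(0,(L/m)I_m)$. If $p\le n$, put $L=0$ and $\lambda=0$. In both cases, take $A=1+L$, so that $A\ge\theta(1+\sqrt{p/n})/2$.

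Given $\lambda$, both models have $\Psi=I$ and at most two factors. Under $\mathrm P_1$, the means are 1-sparse and the loading vector is $(\sqrt A,\lambda')'$. Except with prior probability $8/n$, we have $\|\lambda\|^2\ge L/2$, and then
$$(\Sigma^{-1})_{11}=\frac{1+\|\lambda\|^2}{1+A+\|\lambda\|^2}\ge\frac13.$$
Thus Assumption III holds with $\Delta^2=cA\kappa$. Conditioning the prior on this event changes $\mathrm P_1$ by at most $8/n$ in total variation.

Let $p>n$. The sample is a randomized function of $y=\sqrt\kappa\,\xi+u\in\R^n$ and of the last $m$ columns, which have law $\mathsf Y_u$ given $(\xi,u)$. By Lemma~\ref{le:sim}, we may replace these columns by $z\sim\mathsf N_u$, at a cost of $C\theta^{1/4}+8/n$ under each hypothesis. The pairs $(y_i,z_i)$ are independent. Given $\xi_i$, the $i$th pair is normal with mean $(\sqrt\kappa\,\xi_i,0)$ and covariance matrix
$$\begin{pmatrix}1&b\\ b&b+b^2\end{pmatrix},$$
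whose inverse has first diagonal entry $1+b\le2$. A sufficient statistic for $\xi_i$ is therefore distributed as $\sqrt{\kappa(1+b)}\,\xi_i+Z$. For $\kappa\le1/2$, \eqref{eq:hermite} gives
$$\TV(\mathrm P_0,\mathrm P_1)\le C\theta^{1/4}+24/n+\{(1+C\kappa^{2G})^n-1\}^{1/2}.$$
For $p\le n$, only $y$ is informative, and the last term alone is a bound. Take $\theta$ to be a small constant and $\kappa$ a small multiple of $n^{-1/(2G)}$. Then $\TV\le2\varepsilon$ for $n\ge n_0$, and $\Delta^2\ge c(1+\sqrt{p/n})\,n^{-1/(2G)}$.

\subsection{The remaining terms}

In both constructions below, $\mathrm P_0$ is the law of a sample from $\N(0,I)$.

The term $\eta$ is due to Verzelen and Arias-Castro (2017), and we include a proof for completeness. Take $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ variables. Let $v$ have one entry $\pm s^{-1/2}$ in each block, with independent uniform positions and signs, and zeros elsewhere. Use the equal mixture of $\N(\pm\sqrt\kappa\,v,I)$, which has $\Delta^2=4\kappa$.

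Put $\ell=\log(em)$, so that $s\ell\ge n\eta^2/2$. We have $1+(\cosh x-1)/m\le e^{2x^2/\ell}$ for all $x$. Indeed, the left side is at most $e^{|x|}$, which suffices when $|x|\ge\ell/2$. Otherwise it is at most $1+x^2e^{1-\ell/2}/2\le1+2x^2/\ell$. Hence $\E e^{xv'\tilde v}\le e^{2x^2/(s\ell)}$ for an independent copy $\tilde v$ of $v$, and
$$1+\chi^2(\mathrm P_1\|\mathrm P_0)=\E\cosh^n(\kappa v'\tilde v)\le\E e^{n\kappa^2(v'\tilde v)^2/2}=\E e^{\sqrt n\,\kappa Zv'\tilde v}\le(1-8\kappa^2/\eta^2)^{-1/2}.$$
It remains to take $\kappa$ to be a small multiple of $\eta$.

For the additional term in the diagonal case, we may assume that $\log ep\le n$, since that term is otherwise at most $\eta$. Choose one variable uniformly at random and give it the law of $(\sqrt\kappa\,\xi+Z)/\sqrt{1+\kappa}$, leaving the others independent standard normal. This mixture has no factors, diagonal $\Psi$, and $\Delta^2\ge c\kappa$. By \eqref{eq:hermite}, $\chi^2(\mathrm P_1\|\mathrm P_0)\le(e^{Cn\kappa^{2G}}-1)/p$. If $Cn\kappa^{2G}=a\log ep$ with $0<a\le1$, this is at most $ea$. Taking $a$ small completes the proof of Part~a. \qed

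\section{Proof of the Upper Bound}

For a subspace $W$, define the separation that it retains by
$$d_W^2=\min_{g\ne h}\ \max_{w\in W\setminus\{0\}}\frac{\{w'(\mu_g-\mu_h)\}^2}{w'\Sigma w},$$
and put $t=(1+\sqrt{p/n})^{-1}$. We prove two propositions.

\begin{proposition}\label{pr:test}
Let $\W$ be a finite family of subspaces of dimension at most $D$, independent of the data used in Step~4. If $k=1$, or if some $W\in\W$ has $\min(1,d_W^2)\ge C\zeta^{1/G}$, then Step~4 returns $k$ with probability at least $1-\varepsilon/2$. The constants do not depend on $D$.
\end{proposition}

\begin{proposition}\label{pr:space}
Let $k\ge2$, $n\ge n_0$, $\eta\le c$ and $\Delta^2\ge C\eta$. With probability at least $1-\varepsilon/2$, Steps 1--3 produce a family that contains some $W$ with $d_W^2\ge c\min(1,t\Delta^2)$.
\end{proposition}

These imply Part~b. In the isotropic case, $|\W|=1$ and $\zeta\le Cn^{-1/2}$. In the diagonal case, $|\W|\le(ep)^{2r}$ and $\zeta\le C(n^{-1}\log ep)^{1/2}\le C\eta$. In both cases, $\zeta$ is as small as we wish, and the assumed bound on $\Delta^2$ gives $\Delta^2\ge C\eta$ and $t\Delta^2\ge C\zeta^{1/G}$ with $C$ as large as we wish.

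\subsection{Counting components along a line}

The next lemma uses polynomials that vanish on the atoms of a mixing distribution, following Lindsay (1989) and Wu and Yang (2020). A Gaussian weight removes the need for bounds on the means or the variance.

\begin{lemma}\label{le:line}
Let $\Phi$ be the distribution function of a mixture of $k$ unit-variance normal distributions, where $2\le k\le G$, the weights are at least $\pi_0$, and the means are at least $d\in(0,1]$ apart. Let $\tilde\Phi$ be that of a mixture of at most $k-1$ normal distributions with any common variance $\sigma^2$. Then $\|\Phi-\tilde\Phi\|_\infty\ge cd^{2k}$.
\end{lemma}

\begin{proof}
Some mean of $\Phi$ is at distance at least $d/2$ from all the means of $\tilde\Phi$. Translate it to $0$, and multiply both measures by $e^{-x^2/2}$. The results are $\nu*\N(0,1/2)$ and $\tilde\nu*\N(0,v)$, where $v=\sigma^2/(1+\sigma^2)$. The measure $\nu$ has an atom of mass at least $\pi_0/\sqrt2$ at $0$, and its other $k-1$ atoms have modulus at least $d/2$. The measure $\tilde\nu$ has at most $k-1$ atoms, each of modulus at least $d/\{2(1+\sigma^2)\}$.

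Put $v_0=\min(v,1/2)$, $M=\nu*\N(0,1/2-v_0)$ and $\tilde M=\tilde\nu*\N(0,v-v_0)$. Let $h$ be a polynomial of degree at most $2k$ with bounded coefficients. Then $h(x)=\E h_0(x+\sqrt{v_0}Z)$ for another such polynomial $h_0$, where $Z\sim\N(0,1)$. The function $h_0(x)e^{-x^2/2}$ has total variation at most $C$, so integration by parts gives
\begin{equation}\label{eq:parts}
\Big|\int h\,d(M-\tilde M)\Big|\le C\|\Phi-\tilde\Phi\|_\infty.
\end{equation}

For a set $J$ of at most $k-1$ points of modulus at least $d/4$, put $L_J(x)=\prod_{a\in J}(x-a)/(1+|a|)$. Its coefficients have modulus at most $1$, and $|L_J(0)|\ge(d/5)^{k-1}$. By homogeneity and compactness, all real $a,b$ and all polynomials $Q$ of degree less than $G$ satisfy
\begin{equation}\label{eq:poly}
\E Q(Z)^2\ge cQ(0)^2,\qquad \E\{(a+bZ)^2Q(Z)^2\}\ge c(a^2+b^2)\,\E Q(Z)^2.
\end{equation}

If $\sigma\le1$, then $\tilde M=\tilde\nu$. Let $J$ be its support and take $h=L_J^2$. Then $\int h\,d\tilde M=0$, whereas the first inequality in \eqref{eq:poly} gives $\int h\,dM\ge cd^{2k-2}$.

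If $\sigma>1$, then $M=\nu$. Let $J$ be its set of non-zero atoms. Each component $\N(a,b^2)$ of $\tilde M$ has $a^2+b^2\ge d^2/64$, because $|a|\ge d/8$ when $\sigma^2\le3$ and $b^2\ge1/4$ otherwise. Take $h(x)=(c'd^2-x^2)L_J(x)^2$ with $c'$ a small constant. The second inequality in \eqref{eq:poly} gives $\int h\,d\tilde M\le0$, whereas $\int h\,dM=c'd^2\nu(\{0\})L_J(0)^2\ge cd^{2k}$.

In both cases, \eqref{eq:parts} proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:test}]
Over half-spaces with normal vector in a given $W$, the largest deviation of empirical from true probabilities has mean at most $C\sqrt{D/n}$. It exceeds its mean by $x$ with probability at most $e^{-2nx^2}$ (Devroye and Lugosi, 2001). For $C_2$ large, a union bound shows that, with probability at least $1-\varepsilon/2$, every empirical distribution function in Step~4 is within $\zeta$ of the true one. Each true one is a mixture of at most $k$ normal distributions with a common variance, so $\hat k\le k$.

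Let $k\ge2$, and equip $W$ with the inner product defined by $\Sigma$. The functionals $w\mapsto w'(\mu_g-\mu_h)$ have norm at least $d_W$, and their representing vectors span a space of dimension less than $G$. With positive probability, a uniform unit vector $w$ in that space has $|w'(\mu_g-\mu_h)|\ge cd_W$ for all $g\ne h$. If $\hat k<k$, Lemma~\ref{le:line} applied to this $w$ gives $2\zeta\ge c\min(1,d_W^2)^G$. This is impossible when the constant in the hypothesis is large.
\end{proof}

\subsection{The sparse part}

Proposition~\ref{pr:space} is immediate when $p\le2r$, so let $p>2r$. Write $F=(\mu_1,\ldots,\mu_k,\Lambda)$. Each part of the data has the form $X=ZF'+E\Psi^{1/2}$, where the rows of $Z$ now contain the component indicators and factor scores, and $E$ is standard Gaussian and independent of $Z$. The second-moment matrix of a row of $Z$ is at least $\pi_0I$. By Chebyshev's inequality,
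\begin{equation}\label{eq:Z}
Z'Z\succeq(\pi_0n/2)I
\end{equation}
holds in the first two parts with probability at least $1-C/n$.

Consider the first part. Let the columns of $O_Z$ be an orthonormal basis of the column space of $Z$, and let $P_Z=O_ZO_Z'$. Apply the singular value bound quoted in Lemma~\ref{le:sim} to each set of $\min(p,4rs)$ columns of $E$ and of $O_Z'E$. There are at most $\exp(4rn\eta^2)$ such sets. If $C_1$ is large and $\eta$ is small, then $\tau\le1/3$ and, with probability at least $1-\varepsilon/4$,
\begin{equation}\label{eq:conc}
\big|\,n^{-1}\|(I-P_Z)Ev\|^2-\|v\|^2\big|\le\tau\|v\|^2,\qquad\|P_ZEv\|\le\tau\sqrt n\,\|v\|
\end{equation}
for all $4rs$-sparse $v$. Work on these events. Put $\bar F=n^{-1/2}X'O_Z$, padded with zero columns if $k<G$. Then
$$S=\bar F\bar F'+n^{-1}\Psi^{1/2}E'(I-P_Z)E\Psi^{1/2},$$
so $(\bar F,\Psi)$ satisfies \eqref{eq:fit}, and Step~1 has a solution. From now on, we use the rescaled variables, in which $\hat\Psi=I$.

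Let $T$ be the set of $j$ for which $\Psi_{jj}$ lies outside $[\frac{1-\tau}{1+\tau},\frac{1+\tau}{1-\tau}]$. If $r+1$ entries were below this interval, some $v\ne0$ supported on them would have $\bar F'v=0$, giving
$$v'Sv\le(1+\tau)v'\Psi v<(1-\tau)\|v\|^2\le v'Sv,$$
a contradiction. The same argument with $\hat F'v=0$ excludes $r+1$ entries above it. Hence $|T|\le2r$, and $T$ is empty in the isotropic case. This $T$ occurs in Step~2, and we show that $W_T$ has the required property. Outside $T$, we have $1/2\le\Psi_{jj}\le2$ and $|\Psi_{jj}-1|\le3\tau$.

Let $\mathcal K$ be the convex hull of the $2rs$-sparse vectors of norm at most $1$ that vanish on $T$, and put $|a|_*=\max_{v\in\mathcal K}v'a$. Comparing the two solutions of \eqref{eq:fit} shows that every principal submatrix of $\bar F\bar F'-\hat F\hat F'$ of order at most $4rs$ that avoids $T$ has norm at most $6\tau$. By bilinearity, $\|\bar F'v\|^2\le\|\hat F'v\|^2+6\tau$ for all $v\in\mathcal K$. For $\|\bar x\|\le1$, the minimax theorem now gives
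$$\min_{\|\hat x\|\le1}|\bar F\bar x-\hat F\hat x|_*=\max_{v\in\mathcal K}\{v'\bar F\bar x-\|\hat F'v\|\}\le\sqrt{6\tau}.$$

Given $x\in\R^{k+q}$, put $w=Z(Z'Z)^{-1}x$, so that $\|w\|\le C\|x\|/\sqrt n$. Then $X'w=Fx+\Psi^{1/2}E'w$, and \eqref{eq:conc} gives $|\Psi^{1/2}E'w|_*\le C\tau\|x\|$. Also, $X'w=\bar F\bar x$ with $\|\bar x\|=\sqrt n\,\|w\|$. We conclude that
\begin{equation}\label{eq:approx}
\text{for every $x$ there is an $\hat x$ with }\ |Fx-\hat F\hat x|_*\le C\sqrt\eta\,\|x\|.
\end{equation}

Let $\delta=\mu_g-\mu_h$, with support $J$. Then $\delta=Fx$ with $\|x\|^2=2$; choose $\hat x$ as in \eqref{eq:approx} and put $f=\hat F\hat x$. By Cramer's rule and maximality of the volume, each row of $\hat F_V$ is a combination of the rows in any one layer, with coefficients in $[-1,1]$. So, for $j\in V$, the entry $|f_j|$ is at most $r$ times the largest $|f_i|$ in any one layer (and is zero if that layer is empty). At least $s$ of the $2s$ layers avoid $J$. Assigning distinct such layers to the elements of $J\cap V$ gives
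$$\|f_{J\cap V}\|\le r\|f_{U\setminus J}\|=r\|(f-\delta)_{U\setminus J}\|\le r|f-\delta|_*.$$
Therefore
\begin{equation}\label{eq:screen}
\|\delta_V\|\le(1+r)|f-\delta|_*\le C\sqrt\eta.
\end{equation}

\subsection{The dense part}

Condition on the first part and on the matrix $Z$ of the second part. Restricted to $V$, the second part is $Y=ZB'+E$. Here $B=F_V$, and $E$ now has independent centred normal entries, with column variances in $[1/2,2]$. Let $P_V$ project onto the $r$ leading right singular vectors of $Y$. Since $s\le\eta^2n$, we have $|V|\ge p/2$ whenever $p\ge n$.

\begin{lemma}\label{le:pca}
There is a constant $c_0$ such that the following holds with probability at least $1-Ce^{-cn}$. If $\beta$ lies in the column space of $B$, and some $y$ satisfies $\|\beta-By\|\le\|\beta\|/2$ and $\|y\|^2\le c_0t\|\beta\|^2$, then $\|P_V\beta\|^2\ge\frac7{16}t\|\beta\|^2$.
\end{lemma}

\begin{proof}
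Let the columns of $O$ be an orthonormal basis of the column space of $B$, and put $N=E(I-OO')E'$. Then $YY'=(YO)(YO)'+N$. With the stated probability,
$$\|E\|\le C\sqrt n/t,\qquad\|EO\|\le C\sqrt n,\qquad\|N-\nu I\|\le Cn/t,$$
for a number $\nu\ge(|V|-r)/2$. The first two are singular value bounds. For the third and a fixed unit vector $w$, the variable $w'Nw$ is a sum of at most $p$ independent $\chi^2_1$ variables with weights in $[0,2]$ that total $\nu$. It deviates from $\nu$ by more than $4\sqrt{px}+4x$ with probability at most $2e^{-x}$ (Laurent and Massart, 2000). Take $x=Cn$ and use a $1/4$-net of the unit sphere.

Put $w=Z(Z'Z)^{-1}y$, so that $Y'w=By+E'w$. By \eqref{eq:Z},
\begin{equation}\label{eq:w}
\|E\|\,\|w\|\le C\sqrt{c_0/t}\,\|\beta\|,\qquad|\beta'E'w|\le C\sqrt{c_0}\,\|\beta\|^2.
\end{equation}
Let $t_0\le1/2$ be a small constant, to be chosen before $c_0$, and let $c_0\le t_0$.

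Suppose first that $t\le t_0$. Then $p\ge n$, $\nu\ge p/5$ and $n/p\le4t^2$. So the eigenvalues of $N$ lie in $[(1-C't)b,b]$ for some $b>0$ and a constant $C'$, and we require $C't_0<1$. Let $P_0$ project onto the row space of $Y$. For $c_0$ small, \eqref{eq:w} gives $\beta'Y'w\ge\|\beta\|^2/4$ and $\|Y'w\|^2\le C(1+c_0/t)\|\beta\|^2$. Hence
$$\|P_0\beta\|^2\ge\frac{(\beta'Y'w)^2}{\|Y'w\|^2}\ge\frac{c't}{t+c_0}\|\beta\|^2\ge\frac{c't}{2t_0}\|\beta\|^2,$$
where $c'$ does not depend on $c_0$ or $t_0$.

By Weyl's inequality, all but the first $r$ eigenvalues of $YY'$ are at most $b$. A unit vector in the range of $P_0-P_V$ therefore has the form $Y'z$ with $\|z\|^2\ge1/b$, and it satisfies
$$\|O'Y'z\|^2=1-z'Nz\le C't.$$
Thus $\|(P_0-P_V)\beta\|^2\le C't\|\beta\|^2$. Choosing $t_0$ so that $c'/(2t_0)\ge C'+1$ gives $\|P_V\beta\|^2\ge t\|\beta\|^2$.

Now suppose that $t>t_0$. The $(r+1)$th singular value of $Y$ is at most $\|E\|$, so
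$$\|(I-P_V)By\|=\|(I-P_V)(Y-E)'w\|\le2\|E\|\,\|w\|\le\|\beta\|/4,$$
by \eqref{eq:w}, once $c_0/t_0$ is small. Then $\|(I-P_V)\beta\|\le3\|\beta\|/4$, and the claim follows because $t\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:space}}

Work on the events above, which have probability at least $1-\varepsilon/2$ for $n\ge n_0$. Fix $\delta=\mu_g-\mu_h$ with $g\ne h$. For $a\in\R^q$, write $\beta=\delta-\Lambda a$. For every subspace $W$,
\begin{align*}
\max_{w\in W\setminus\{0\}}\frac{(w'\delta)^2}{w'\Sigma w}&=\max_{w\in W}\{2w'\delta-\|\Lambda'w\|^2-w'\Psi w\}\\
&=\min_a\Big[\|a\|^2+\max_{w\in W}\{2w'\beta-w'\Psi w\}\Big].
\end{align*}
The second equality uses $-\|\Lambda'w\|^2=\min_a(\|a\|^2-2a'\Lambda'w)$, and the saddle point of a quadratic that is strictly convex in $a$ and strictly concave in $w$. Taking $W=\R^p$ shows that, for every $a$,
\begin{equation}\label{eq:full}
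\Delta^2\le\|a\|^2+\beta_T'\Psi_T^{-1}\beta_T+2\|\beta_U\|^2+2\|\beta_V\|^2.
\end{equation}
Let $P_U$ project onto the column space of $\hat F_U$. Taking $W=W_T$ shows that it suffices to prove, for every $a$, that
\begin{equation}\label{eq:goal}
\|a\|^2+\beta_T'\Psi_T^{-1}\beta_T+\tfrac12\|P_U\beta_U\|^2+\tfrac12\|P_V\beta_V\|^2\ge c\min(1,t\Delta^2).
\end{equation}

We may assume that $\|a\|^2\le\min(1/4,c_0/8)\min(1,t\Delta^2)$, since \eqref{eq:goal} is otherwise immediate. One of the last three terms in \eqref{eq:full} is then at least $\Delta^2/4$.

If it is the term for $T$, then \eqref{eq:goal} holds.

If $\|\beta_U\|^2\ge\Delta^2/8$, note that $\beta=Fx$ with $\|x\|^2\le3$. By \eqref{eq:approx}, $\|(I-P_U)\beta_U\|^2\le C\eta\le\Delta^2/16$, so $\|P_U\beta_U\|^2\ge\Delta^2/16$.

If $\|\beta_V\|^2\ge\Delta^2/8$, take $y=(0,-a)$, so that $\beta_V-By=\delta_V$. By \eqref{eq:screen}, $\|\delta_V\|^2\le C\eta\le\Delta^2/32\le\|\beta_V\|^2/4$. Also, $\|y\|^2\le c_0t\Delta^2/8\le c_0t\|\beta_V\|^2$. Lemma~\ref{le:pca} gives $\|P_V\beta_V\|^2\ge ct\Delta^2$.

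Thus \eqref{eq:goal} holds in every case and for every pair $g\ne h$. This proves Proposition~\ref{pr:space} and completes the proof of Part~b. \qed

\end{document}
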